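# Shared, Unique, and Sparse Components under Dense Noise: Minimax Rates and the Price of Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple component matrix factorization splits $N$ data matrices into a shared low-rank part, source-specific low-rank parts, and sparse outliers. How accurately can this be done when every entry also carries Gaussian noise? We determine the minimax error for the shared subspace, up to logarithmic factors, above the single-source spectral threshold.

Let $\varepsilon$ and $\delta$ measure the noise and the outlier pattern relative to the signal, and let $\theta$ be the misalignment of the unique features. If the outliers may depend on the noise, the rate is $\varepsilon/\sqrt N+\delta/\sqrt\theta+\varepsilon\delta/\theta$. The second term is a floor that no number of sources removes. The third is an interaction of noise, outliers, and misalignment. It is absent when the outliers are fixed in advance, so the two minimax risks can differ by a power of the dimension. One polynomial-time estimator, which needs no initialization, attains our upper bounds for both kinds of outliers, up to the optimal order of the outlier fraction.

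## 1 Introduction

Data from related sources often contain features common to all sources, features specific to each, and some grossly wrong entries. Shi, Fattahi, and Al Kontar (2024) introduced triple component matrix factorization (TCMF) to separate the three. For $\mu$-incoherent matrices of rank $r$ with $\theta$-misaligned unique features, their recovery theorem allows an outlier fraction $\alpha\lesssim\theta/(\mu^4r^2)$, with condition numbers suppressed. It assumes that all other entries are exact, and it calls a solver for a nonconvex subproblem. They ask for a minimax lower bound in $\mu,\theta,\alpha$ and for methods that do not rely on initialization.

With exact entries, there is no statistical trade-off between $\alpha$ and $\theta$. One can run robust PCA on each source and intersect the column spaces, and this works for every $\theta>0$. Dense noise changes the problem. Outliers can hide inside it, and intersecting nearly aligned subspaces amplifies whatever is hidden.

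> **Question:** How do outliers, dense noise, and misalignment jointly limit the separation of shared and unique features, and how much do additional sources help?

## 2 Problem Statement

We observe $n\times d$ matrices
$$M_i=L_i+S_i+Z_i,\qquad L_i=U_gV_{i,g}^T+U_{i,l}V_{i,l}^T,\qquad i\in[N].$$
Here $U_i=[U_g,U_{i,l}]$ has $r=r_1+r_2$ orthonormal columns, with $r_1,r_2\ge1$, and $\sigma_r(L_i)\ge s$. The entries of the $Z_i$ are independent $\mathcal N(0,\sigma^2)$. Each $S_i$ is $\alpha$-sparse (Section 4), with entries of any size. We consider two kinds of outliers.

- **Fixed outliers** are deterministic matrices.
- **Adaptive outliers** may have any joint law with the noise. This includes overwriting entries after seeing them.

Let $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm ad}$ be the corresponding values of
$$\inf_{\hat U}\ \sup\ \mathbb E\|P_{\hat U}-P_{U_g}\|.$$
The supremum is over signals and outliers satisfying Section 4. Estimators may use private randomness. The two relevant scales are
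$$\varepsilon=\frac{\sigma\sqrt n}{s},\qquad \delta=\frac{\sigma\alpha\sqrt{nd}}{s}=\alpha\sqrt d\,\varepsilon .$$

Throughout, $\|\cdot\|$ is the operator norm, $\circ$ is the entrywise product, and $[X]_r$ is a best rank-$r$ approximation of $X$. A *line* is a row or a column. The letters $c,C$ denote absolute constants. We set
$$m=\min(n,d),\qquad \nu=\mu^2r,\qquad \bar\nu=\nu+\log(n+d),\qquad \ell=\log\big(N(n+d)\big).$$

### 2.1 Challenges

*Challenge 1: The noise distribution must survive cleaning.* A robust PCA error bound controls the size of the error in one source. It does not say that errors cancel across sources. We need to remove the outliers and keep noise of known law, with a remainder that may be far smaller than the noise itself.

*Challenge 2: Approximate couplings do not give a floor.* The usual entrywise coupling of two Gaussian matrices sometimes exceeds a row or column budget. With enough sources, such failures occur. A lower bound for every $N$ needs a coupling that never fails.

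### 2.2 Summary of Contributions

**Minimax rate.** For adaptive outliers we prove matching bounds, up to logarithms, of order $\varepsilon/\sqrt N+\delta/\sqrt\theta+\varepsilon\delta/\theta$. The lower bound $\delta/\sqrt\theta$ holds for every $N$ with no logarithmic loss.

**Separation of outlier models.** For fixed outliers the interaction $\varepsilon\delta/\theta$ disappears. There are regimes in which fixed outliers allow a polynomially small error and adaptive outliers make consistent estimation impossible.

**Efficient and distributed algorithm.** Each source converts its corrupted matrix into a low-rank matrix plus exactly Gaussian noise, with a small remainder. One round of aggregation then gives both upper bounds. No condition number enters.

Sections 3–5 give the background, the conditions, and the algorithm. Section 6 states the theorems and outlines their proofs. The appendices contain the full proofs.

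## 3 Related Work

**Joint and individual feature extraction.** The low-rank model is JIVE (Lock et al., 2013), and misalignment is due to Shi and Al Kontar (2024). Yang and Ma (2025) and Li and Lyu (2025) analyze the spectral method AJIVE for many sources when $\theta\gtrsim\varepsilon^2$. The closest minimax result is by Song, Yang, and Ma (2026). For two sources of comparable ranks, their rate is $\varepsilon+\sqrt{r/n}\,(\varepsilon/\sqrt\theta+\varepsilon^2/\theta)$ in our regime. Our hard instances have the same geometry as theirs: a rotation within a plane, with a hidden direction outside it. None of these analyses allows outliers.

**Robust PCA.** Exact recovery under deterministic sparse outliers is studied by Chandrasekaran et al. (2011), Hsu et al. (2011), and Netrapalli et al. (2014). Agarwal et al. (2012) and Chen, Fan, Ma, and Yan (2021) add dense noise. Our cleaning step follows the alternating pattern of Netrapalli et al. and TCMF. Like Yi et al. (2016), it enforces incoherence and line sparsity at each iteration.

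**Robust estimation.** Hiding a small change of distribution inside contamination is a standard argument (Huber, 1964; Chen, Gao, and Ren, 2018). Diakonikolas et al. (2025) use coordinatewise couplings. For fixed outliers we use the Fourier matching of Cai and Jin (2010) and Kotekal and Gao (2025). Liu and Weng (2026) study multi-task PCA in which whole tasks are outliers.

**Other tools.** Splitting Gaussian data by adding and subtracting fresh noise is standard. Chen, Cheng, and Fan (2021) showed that asymmetry can remove spectral bias. Our row-plus-column norm is modeled on decompositions used for Schur multipliers (Davidson and Donsig, 2007).

## 4 Identifiability Conditions

**Sparsity.** A matrix, or a set of entries, is $\alpha$-sparse if it occupies at most an $\alpha$ fraction of every line.

**Incoherence.** The projectors onto the column and row spaces of each $L_i$ have diagonal entries at most $\nu/n$ and $\nu/d$, respectively. The componentwise condition in TCMF implies this after $\mu$ is multiplied by the condition number.

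**Misalignment.** We require $\big\|\frac1N\sum_iP_{U_{i,l}}\big\|\le1-\theta$.

For a sufficiently large absolute constant $C_0$ and a sufficiently small one $c_0$, we work in the range
$$\sigma>0,\qquad s\ge C_0\sigma\sqrt{n+d},\qquad \frac{\bar\nu^2}{m}\le\alpha\le\frac{c_0}{\nu}.\tag{A}$$
For bounded $\nu$, the lower limit on $\alpha$ is of order $\log^2(n+d)$ outliers per shortest line. For smaller $\alpha$, our upper bounds hold with that limit in place of $\alpha$. Condition (A) does not restrict $N$ or $\theta$. It implies
$$m\ge\nu\bar\nu^2/c_0,\qquad \delta\ge r\sigma/s=r\varepsilon/\sqrt n.\tag{1}$$

## 5 Algorithm

The algorithm uses $\sigma,\mu,r_1,r_2$. It does not need $\alpha$, $\theta$, $s$, or the kind of outliers.

### 5.1 Random Clipping

Clipping limits the influence of outliers, but a fixed clipping level destroys Gaussianity. We stretch the tails and then clip at a random level.

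Set $\gamma=1/360$, $\beta=c_1/\nu$, and $\tau=1+\sqrt{2\log(8/\beta)}$. Here $c_1$ is a small absolute constant, and $c_0$ is chosen small relative to it. Let $\bar\Phi$ be the standard normal tail. For each matrix entry, independently draw $\omega\ge\tau$ with
$$\Pr(\omega>x)=\frac{\bar\Phi(x)}{\bar\Phi((x+\tau)/2)},\qquad x\ge\tau.$$
Define
$$g(z)=\operatorname{sign}(z)\min\{|z|+(|z|-\tau)_+,\ \omega\},\qquad h(z)=z-g(z),\qquad \psi=vg,$$
where $1/v=\mathbb E g'(z)$, averaged over $\omega$ and an independent $z\sim\mathcal N(0,1)$. These functions act on matrices entrywise.

### 5.2 Alternating Minimization

Let $\mathcal W$ be the set of matrices in $[0,1]^{n\times d}$ with row sums at most $\beta d$ and column sums at most $\beta n$. For a matrix $X$ with $p$ rows, define
$$\|X\|_R^2=\max\Big\{\sum_ja_j\|e_j^TX\|^2:\ a\in[0,1]^p,\ \sum_ja_j\le\beta p\Big\},$$
$$\|X\|_\diamond=\min_{X=X_1+X_2}\big(\|X_1\|_R+\|X_2^T\|_R\big).$$

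**Algorithm 1 (Clean).** The input is a matrix $M$ with unit noise level. Draw the clipping levels once and set $Y=0$. Repeat the following $t=\lceil\log_2(nd+\|M\|_F)\rceil$ times, then return $Y$.

1. Choose $P\in\mathbb R^{n\times n}$ minimizing $\|(I-P)[Y]_r\|$ subject to $\|P\|_R\le\gamma$.
2. Put $D=M-P[Y]_r$. Choose $W\in\mathcal W$ minimizing $\|(1-W)\circ h(D)\|_\diamond$.
3. Set $Y\leftarrow M-W\circ h(D)+(v-1)g(D)$.

Both minimizations are convex programs of polynomial size. We analyze exact solutions. Errors in their objective values would enter Lemma 9 additively.

### 5.3 Oblique Aggregation

**Algorithm 2.**

1. At source $i$, draw $G_i$ with independent $\mathcal N(0,\sigma^2)$ entries. Using independent clipping levels, compute
$$Y_i^\pm=\sqrt2\sigma\,\mathrm{Clean}\big((M_i\pm G_i)/(\sqrt2\sigma)\big).$$
2. Let $A_i$ and $B_i$ contain the top $r$ left singular vectors of $Y_i^+$ and $Y_i^-$. Set $\Pi_i=A_i(B_i^TA_i)^{-1}B_i^T$ if $\sigma_r(B_i^TA_i)\ge1/2$, and $\Pi_i=0$ otherwise.
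3. Return the right singular vectors $\hat U$ of $T=I-\frac1N\sum_i\Pi_i$ for its $r_1$ smallest singular values.

## 6 Minimax Analysis

In this section $N\ge2$, $0<\theta\le1/4$, and $\mu\ge3$. These restrictions are needed only for the lower bounds.

**Theorem 1 (Adaptive outliers).** *Under (A),*
$$c\min\Big\{1,\frac{\varepsilon}{\sqrt N}+\frac{\delta}{\sqrt\theta}+\frac{\varepsilon\delta}{\theta\sqrt\ell}\Big\}\le\mathcal R_{\rm ad}\le C\min\Big\{1,\frac{\varepsilon}{\sqrt N}+\sqrt{\log\nu}\Big(\frac{\delta}{\sqrt\theta}+\frac{\varepsilon\delta}{\theta}\Big)\Big\}.$$
*Algorithm 2 attains the upper bound.*

**Theorem 2 (Fixed outliers).** *Under (A), Algorithm 2 attains*
$$\mathcal R_{\rm fix}\le C\min\Big\{1,\frac{\varepsilon}{\sqrt N}+\frac{\delta\sqrt{\log\nu}}{\sqrt\theta}+\frac{r\varepsilon^2}{\theta\sqrt{nN}}\Big\}.$$
*If also $\ell\le\alpha m$, then*
$$\mathcal R_{\rm fix}\ge c\min\Big\{1,\frac{\varepsilon}{\sqrt N}+\frac{\delta}{\sqrt{\theta\ell}}+\frac{\varepsilon^2}{\theta\sqrt{nN}}\Big\}.$$

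**Proposition 3 (The upper limit on $\alpha$ is necessary).** *If $m\ge C\nu$ and $\alpha\ge2/\nu$, both risks are at least $1/2$, even when $\sigma=0$.*

These results have four consequences.

*The floor.* Suppose $\nu$ is bounded and either $\theta\ge\varepsilon^2$ or $\alpha\ge d^{-1/2}$. Then for every $N$,
$$\mathcal R_{\rm ad}\asymp\min\{1,\ \varepsilon/\sqrt N+\delta/\sqrt\theta\}.$$
Sources stop improving the rate once $N$ exceeds $\theta/(\alpha^2d)$.

*The trade-off among $\mu,\theta,\alpha$.* Up to logarithms, adaptive outliers contribute a small error exactly when
$$\alpha\ll\min\Big\{\frac1{\mu^2r},\ \frac{\sqrt\theta}{\varepsilon\sqrt d},\ \frac{\theta}{\varepsilon^2\sqrt d}\Big\}.$$
A limit linear in $\theta$, as in the TCMF theorem, is therefore real for small $\theta$. It is caused by dense noise and is separate from the limit set by incoherence.

*The price of adaptivity.* Take $n=d=N$, bounded $\nu$, a small constant $\varepsilon$, $\alpha=n^{-3/4}$, and $\theta=n^{-1/3}$. Then $\mathcal R_{\rm fix}=O(n^{-1/12})$, while $\mathcal R_{\rm ad}\ge c$.

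*All three components.* Estimate the shared, unique, and sparse parts by $P_{\hat U}Y_i^+$, $(I-P_{\hat U})Y_i^+$, and $M_i-Y_i^+$. By Lemma 4 below and the triangle inequality, each has expected operator-norm error at most
$$C\sigma\big(\sqrt{n+d}+\alpha\sqrt{nd\log\nu}\big)+\|L_i\|\,\mathbb E\|P_{\hat U}-P_{U_g}\|.$$

### 6.1 Proof Sketch

**Step 1: Cleaning restores Gaussian noise.** Put $\bar\delta=C\sqrt{\log\nu}\,\delta$ with $C$ large.

**Lemma 4.** *Under (A), $Y_i^\pm=L_i+\tilde Z_i^\pm+E_i^\pm$. The $2N$ matrices $\tilde Z_i^\pm$ are independent, with independent $\mathcal N(0,2v^2\sigma^2)$ entries, and*
$$\mathbb E\big(\|E_i^\pm\|/s-\bar\delta\big)_+^2\le\bar\delta^2/r.$$
*For fixed outliers, the $2N$ pairs $(\tilde Z_i^\pm,E_i^\pm)$ are independent.*

**Step 2: Oblique projectors remove the quadratic bias.** An orthogonal projector multiplies a subspace error by itself. The matrix $\Pi_i$ multiplies the errors of two copies whose Gaussian parts are independent.

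**Lemma 5.** *Under (A) and the conclusions of Lemma 4,*
$$\mathbb E\|P_{\hat U}-P_{U_g}\|\le C\Big(\frac\varepsilon{\sqrt N}+\frac{\bar\delta}{\sqrt\theta}+\frac{r\varepsilon^2}{\theta\sqrt{nN}}+\frac{\varepsilon\bar\delta}{\theta}\Big).$$
*The last term can be dropped when the $2N$ pairs are independent.*

By (1), the third term is at most the fourth. Both upper bounds follow.

**Step 3: Small shifts can be hidden exactly.**

**Lemma 6.** *Suppose $\alpha\le1$, $\alpha m\ge\max\{8,\log(n+d)\}$, and $\max_{j,k}|\Delta_{jk}|\le c\alpha$. There is a coupling of standard Gaussian $n\times d$ matrices $Z,\tilde Z$ under which $\Delta+\tilde Z-Z$ is $\alpha$-sparse with probability one.*

In our hard instances, rotating the shared direction by an angle $\phi$ changes each entry by about $s\phi\sqrt{\theta/(nd)}$. Lemma 6 then gives the floor.

**Step 4: Adaptive outliers can imitate variance.** When the unique features are random, the rotation is visible only through a relative variance excess of order $\theta/\varepsilon^2$ in each row. We imitate that excess by shifts proportional to the realized noise. This gives the interaction term.

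## 7 Conclusion

We have located the statistical limits of separating shared, unique, and sparse components under Gaussian noise. Several gaps remain. Our bounds differ by factors $\sqrt{\log\nu}$ and $\sqrt\ell$, and by a factor $r$ in the last term of Theorem 2. In particular, we do not claim that the interaction term persists as $N\to\infty$ with all else fixed. We also do not treat an unknown noise level or sources below the threshold in (A).

## Appendix A. Proofs of the Upper Bounds

Facts (F1)–(F5) and Lemma 10 are in Appendix C.

### A.1 One Iteration of Algorithm 1

**Lemma 7.** *The law of $\omega$ is well defined, and $\omega-\tau$ is stochastically dominated by an exponential variable of mean 2. If $z\sim\mathcal N(0,1)$ is independent of $\omega$, then $g(z)\sim\mathcal N(0,1)$. The function $g$ is 2-Lipschitz, $h$ is 1-Lipschitz and vanishes on $[-\tau,\tau]$, and $|v-1|\le\beta/2$.*

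*Proof.* The normal hazard rate $\lambda$ is increasing and satisfies $\lambda(x)\ge x$. The proposed survival function equals 1 at $\tau$. Its logarithmic derivative is $-\lambda(x)+\frac12\lambda((x+\tau)/2)\le-\frac12$. This proves the first claim.

The variable $g(z)$ is symmetric. For $x\ge\tau$,
$$\Pr(|g(z)|>x)=2\bar\Phi((x+\tau)/2)\Pr(\omega>x)=2\bar\Phi(x).$$
For $x<\tau$, the events $|g(z)|>x$ and $|z|>x$ coincide. Thus $g(z)$ is standard normal.

Finally, $g$ is the identity on $[-\tau,\tau]$ and has slope 0 or 2 elsewhere. This gives the Lipschitz claims and $|\mathbb Eg'(z)-1|\le\Pr(|z|>\tau)\le\beta/4$. ∎

The definitions give $\|XA\|_R\le\|X\|_R\|A\|$ and $\|X\|_\diamond\le\|X\|_R\le\|X\|_F$. Multiplying entries by numbers in $[-1,1]$ increases neither $\|\cdot\|_R$ nor $\|\cdot\|_\diamond$.

**Lemma 8.** *If $W\in\mathcal W$, then $\|W\circ X\|\le\|X\|_\diamond$.*

*Proof.* Let $\rho_j$ be the norm of row $j$ of $X$, and omit zero rows. For unit vectors $x,y$, Cauchy–Schwarz gives
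$$|x^T(W\circ X)y|^2\le\Big(\sum_{j,k}W_{jk}\rho_j^2y_k^2\Big)\Big(\sum_{j,k}x_j^2X_{jk}^2/\rho_j^2\Big)\le\|X\|_R^2.$$
Apply this to $X_1$, and its transposed version to $X_2$. ∎

**Lemma 9.** *Let $\sigma_r(X)>0$ and $\sigma_r(X)\ge2\sigma_{r+1}(X)$. Suppose the column and row projectors $P_0,Q_0$ of $[X]_r$ satisfy $\|P_0\|_R,\|Q_0\|_R\le\gamma$. Let $B$ be any matrix for which $\Omega'=\{|B_{jk}|>\tau\}$ is $\beta$-sparse. Then one iteration $Y\mapsto Y'$ satisfies*
$$\|Y'-X\|\le\tfrac12\|Y-X\|+\|M-B+\psi(B)-X\|+4\|M-B-[X]_r\|_F.$$

*Proof.* Put $a=\|[Y]_r-[X]_r\|$ and $\Delta=P[Y]_r-[X]_r$. Since $P_0$ is feasible in step 1, $\|(I-P)[Y]_r\|\le a$. Hence $\|\Delta\|\le2a$ and $\|\Delta\|_F\le2\sqrt{2r}\,a$. The decomposition
$$\Delta=P([Y]_r-[X]_r)(I-Q_0)+\Delta Q_0$$
gives $\|\Delta\|_\diamond\le3\gamma a$.

The matrix $h(B)$ is supported on $\Omega'$, and $|h(D)-h(B)|\le|D-B|$ entrywise. Since $1_{\Omega'}$ is feasible in step 2, we have $\|(1-W)\circ h(D)\|_\diamond\le\|D-B\|_\diamond$. Now write
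$$W\circ h(D)-h(B)=1_{\Omega'}\circ(h(D)-h(B))-1_{\Omega'}\circ(1-W)\circ h(D)+W\circ1_{\Omega'^c}\circ h(D).$$
By Lemma 8, each of the three terms has norm at most $\|D-B\|_\diamond$.

Since $M-h(B)+(v-1)g(B)=M-B+\psi(B)$, we obtain
$$\|Y'-(M-B+\psi(B))\|\le3\|D-B\|_\diamond+\beta\|D-B\|_F.$$
Substitute $D-B=(M-B-[X]_r)-\Delta$. The contribution of $\Delta$ is at most $(9\gamma+2\sqrt{2r}\beta)a\le a/20$. Lemma 10 gives $a\le10\|Y-X\|$. ∎

### A.2 Proof of Lemma 4

The matrices $Z_i\pm G_i$ are independent. Fix one copy and rescale it, so that $M=L+S+Z$ has unit noise level. The support $\Omega$ of $S$ is independent of the matrix $\omega$ of clipping levels. Define
$$\tilde Z=\psi(Z),\qquad X=L+\tilde Z,\qquad E=Y-X.$$
Lemma 7 gives the law of $\tilde Z$. It depends only on the noise and clipping levels of its own copy. So does $E$ when $S$ is fixed. This proves the independence claims.

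**A bound that always holds.** The projectors of $L$ have $\|\cdot\|_R^2\le\beta\nu\le\gamma^2$. By Lemma 8,
$$\|L\|\le\|1_\Omega\circ L\|+\|1_{\Omega^c}\circ(M-Z)\|\le\gamma\|L\|+\|M\|_F+\|Z\|_F.$$
Thus $2^{-t}\|L\|\le2+2\|Z\|_F/(nd)$. Iterate Lemma 9 with reference matrix $L$ and $B=S$. Since $|\psi|\le2\omega$, this gives
$$\|E\|\le C(1+\|Z\|_F+\|\omega\|_F).\tag{2}$$

**Incoherence of $[X]_r$.** Each event used below fails with probability at most $C(n+d)^{-10}$.

By (F5), $\|\tilde Z\|\le C\sqrt{n+d}$ and $\|Z\|_F\le nd$. Then (A) gives $\sigma_r(X)\ge2\sigma_{r+1}(X)$. The matrix $\Delta_0=L-[X]_r$ satisfies $\|\Delta_0\|\le2\|\tilde Z\|$.

Let $P^\perp$ project onto $\operatorname{col}(L)^\perp$. The law of $P^\perp\operatorname{col}([X]_r)$ is invariant under orthogonal maps of that complement. We may therefore realize this subspace inside $\operatorname{col}(P^\perp G)$, where $G$ is a standard Gaussian $n\times r$ matrix. By (F5), $\sigma_r(P^\perp G)\ge\sqrt n/2$. Any fixed $k$ rows of $P^\perp G$ have Frobenius norm at most $\sqrt{kr}+u$, except with probability $e^{-u^2/2}$.

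Put $\mathcal U=\operatorname{col}(L)+\operatorname{col}([X]_r)$. For $k=1$ and $k=\lceil\beta n\rceil$, a union bound yields
$$\max_{|I|=k}\sum_{j\in I}\|P_{\mathcal U}e_j\|^2\le\frac Cn\Big(k\nu+k\log\frac{en}k+\log(n+d)\Big).$$
The same argument applies to row spaces.

The case $k=\lceil\beta n\rceil$ verifies the projector hypothesis of Lemma 9 when $c_1$ is small. The case $k=1$ gives a factorization of $\Delta_0$ whose two largest row norms have product at most
$$C\bar\nu\|\Delta_0\|/\sqrt{nd}\le C\bar\nu/\sqrt m=:\zeta.$$
By (1), $\zeta\le1$. All entries of $\Delta_0$ are at most $\zeta$ in magnitude, and (F2) gives $\|\Delta_0\circ H\|\le\zeta\|H\|$ for every $H$.

**The remainder.** Take $B=M-[X]_r=Z+\Delta_0+S$. Its entries exceeding $\tau$ in magnitude lie in $\Omega\cup\{|Z_{jk}|>\tau-1\}$. We have $\alpha\le\beta/2$ and $\Pr(|Z_{jk}|>\tau-1)\le\beta/4$. By (1) and a Chernoff bound, this set is $\beta$-sparse.

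The last term in Lemma 9 vanishes, and
$$\begin{aligned}M-B+\psi(B)-X={}&[\psi(Z+\Delta_0+S)-\psi(Z+\Delta_0)]\\&+[\psi(Z+\Delta_0)-\psi(Z)-\psi'(Z)\circ\Delta_0]\\&+(\psi'(Z)-1)\circ\Delta_0.\end{aligned}$$

The first term is entrywise at most $4\cdot1_\Omega\circ\omega$. Condition on $\Omega$. By Lemma 7 and $\alpha m\ge\log(n+d)$, each line sum is at most $C\tau\alpha$ times the length of the line. By (F1), the norm is at most $C\tau\alpha\sqrt{nd}$.

The second term has entries at most $4\zeta$. An entry vanishes unless $Z_{jk}$ is within $\zeta$ of one of the four kinks of its function $g$. These events are independent and each has probability at most $4\zeta$. By a Chernoff bound they form an $8\zeta$-sparse set. By (F1), the norm is at most $32\zeta^2\sqrt{nd}\le C\alpha\sqrt{nd}$.

In the third term, $\psi'(Z)-1$ has independent, bounded, centered entries. By (F5), the term has norm at most $C\zeta\sqrt{n+d}\le C\alpha\sqrt{nd}$.

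On these events $2^{-t}\|X\|\le C$. Iterating Lemma 9 therefore gives $\|E\|\le C\tau\alpha\sqrt{nd}$.

By (2) and Cauchy–Schwarz, the failure event contributes at most $C\tau^2nd(n+d)^{-5}\le C\tau^2/r$ to $\mathbb E\|E\|^2$. Since $\alpha\sqrt{nd}\ge1$ and $\tau\le C\sqrt{\log\nu}$, undoing the rescaling proves the lemma. ∎

### A.3 Proof of Lemma 5

We may assume $\bar\delta\le\sqrt\theta$, since otherwise the bound is trivial. Put $\chi=\bar\delta^2$ when the pairs are independent, and $\chi=\bar\delta^2+\varepsilon\bar\delta$ otherwise. Write $P_i^\perp=I-U_iU_i^T$.

**Subspaces as graphs.** If $\|\tilde Z_i^\pm\|\le s/100$, write the leading left singular space of $L_i+\tilde Z_i^\pm$ as $\operatorname{col}(U_i+X_i^\pm)$, with $U_i^TX_i^\pm=0$. Otherwise put $X_i^\pm=0$.

Call a copy *good* if both $\|\tilde Z_i^\pm\|$ and $\|E_i^\pm\|$ are at most $s/100$. For a good copy, define $\hat X_i^\pm$ in the same way from $Y_i^\pm$. For a bad copy, put $\hat X_i^\pm=X_i^\pm$. Let $D_i^\pm=\hat X_i^\pm-X_i^\pm$.

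By Markov's inequality, (F5), and (1), a copy is bad with probability at most $C\bar\delta^2+e^{-cs^2/\sigma^2}\le C\bar\delta^2$.

The graph matrix of a projector $P$ is $P_i^\perp PU_i(U_i^TPU_i)^{-1}$. This map is Lipschitz within distance $1/2$ of $P_{U_i}$. Omitting the superscript $\pm$, (F3) and (F4) therefore give
$$\|X_i\|,\|\hat X_i\|\le\tfrac1{10},\qquad \mathbb E\|X_i\|^2\le C\varepsilon^2,\qquad \|D_i\|\le C(\bar\delta+\eta_i),\qquad \mathbb E\eta_i^2\le\bar\delta^2/r.\tag{3}$$

Let $\mathbf U=N^{-1/2}[U_1,\dots,U_N]$, and define $\mathbf X^\pm,\hat{\mathbf X}^\pm,\mathbf D^\pm$ likewise. The $X_i^\pm$ are independent. Each has a law invariant under orthogonal maps of $\operatorname{col}(U_i)^\perp$. Hence it is centered, and
$$\mathbb E(X_iy)(X_iy)^T=\frac{\mathbb E\|X_iy\|^2}{n-r}P_i^\perp.$$
For deterministic $F,F'$, let $F'_i$ be the $i$th block of $r$ rows of $F'$. It follows that
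$$\mathbb E\|F^T\mathbf XF'\|_F^2\le\frac{C\varepsilon^2}{nN}\sum_i\|P_i^\perp F\|_F^2\|F_i'\|_F^2.\tag{4}$$
We also use (4) conditionally when $F$ is independent of $\mathbf X$, and for a single source.

We claim that
$$\mathbb E\|(\hat{\mathbf X}^-)^T\hat{\mathbf X}^+-(\mathbf X^-)^T\mathbf X^+\|\le C\chi.\tag{5}$$
By (3), the term $(\mathbf D^-)^T\mathbf D^+$ contributes at most $C\bar\delta^2$, and each mixed term contributes at most $C\varepsilon\bar\delta$. When the pairs are independent, (4) and (1) improve the mixed terms to
$$\mathbb E\|(\mathbf D^\mp)^T\mathbf X^\pm\|_F^2\le Cr^2\varepsilon^2\bar\delta^2/n\le C\bar\delta^4.$$
This proves (5), and the same proof applies to a single source. It is the only point where the two outlier models differ.

**A deterministic bound.** Put $\mathbf A=\mathbf U+\hat{\mathbf X}^+$ and $\mathbf B=\mathbf U+\hat{\mathbf X}^-$. Both have norm at most 2. Define
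$$T_0=I-\mathbf A\mathbf B^T,\qquad T_1=I-\mathbf B^T\mathbf A,\qquad R=T_0-T.$$
Then $T_0\mathbf A=\mathbf AT_1$ and $\mathbf B^TT_0=T_1\mathbf B^T$.

By misalignment, $I-\mathbf U^T\mathbf U$ has kernel $\operatorname{col}(\mathbf U^TU_g)$, and its other eigenvalues lie in $[\theta,1]$. Let $Q$ project onto this kernel, and put $\Lambda=(I-\mathbf U^T\mathbf U+\theta Q)^{1/2}$. Then $T_1=\Lambda(I-Q+\Psi)\Lambda$, where
$$\Psi=-\Lambda^{-1}\big(\mathbf U^T\hat{\mathbf X}^++(\hat{\mathbf X}^-)^T\mathbf U+(\hat{\mathbf X}^-)^T\hat{\mathbf X}^+\big)\Lambda^{-1}.$$
With $\rho=\|\Psi\|+\|R\|/\theta$, we claim
$$\|P_{\hat U}-P_{U_g}\|\le C\rho+2\Big\|\frac1N\sum_i\hat X_i^+\Big\|.\tag{6}$$

We may assume $\rho\le1/8$. For $q\in\operatorname{col}(Q)$, let $y=(I+\Psi)^{-1}q$ and $x=\Lambda^{-1}y$. Then
$$T_1x=\sqrt\theta\,Q(q-y),\qquad \|q-y\|\le2\rho\|q\|,\qquad \|x\|\ge\|q\|/(2\sqrt\theta).$$
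Thus $\|T_1x\|\le4\rho\theta\|x\|$. For $u=\mathbf Ax$, the identity $\mathbf B^Tu=x-T_1x$ gives $\|u\|\ge\|x\|/4$. These vectors $u$ form an $r_1$-dimensional space on which $\|Tu\|\le C\rho\theta\|u\|$.

By the min-max principle, every unit $u\in\operatorname{col}(\hat U)$ has $\|Tu\|\le C\rho\theta$, and hence $\|T_0u\|\le C\rho\theta$. For such $u$, put $x=\mathbf B^Tu$ and $y=\Lambda x$. Then $\|T_1x\|\le C\rho\theta$, so
$$\|(I-Q+\Psi)y\|\le C\rho\sqrt\theta.$$
Since $\|Qy\|\le2\sqrt\theta$, it follows that $\|(I-Q)y\|\le C\rho\sqrt\theta$ and $\|(I-Q)x\|\le C\rho$. Finally,
$$u=\mathbf UQx+\hat{\mathbf X}^+Qx+\mathbf A(I-Q)x+T_0u.$$
The first term lies in $\operatorname{col}(U_g)$. Also $\|\hat{\mathbf X}^+Q\|=\|\frac1N\sum_i\hat X_i^+U_i^TU_g\|$, and $U_i^TU_g$ does not depend on $i$. This proves (6).

**The average in (6).** We may replace $X_i$ by $O_iX_i$, where the $O_i$ are independent Haar orthogonal maps of $\operatorname{col}(U_i)^\perp$. Condition on the $X_i$. For unit $x,y$, the variable $x^TO_iX_iy$ is centered and sub-Gaussian, with variance proxy $C\|X_i\|^2/n$. A union bound over $1/4$-nets of the two spheres gives
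$$\mathbb E\Big\|\sum_iX_i\Big\|\le C\,\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{1/2}.$$
By (3), the average in (6) has expected norm at most $C(\varepsilon/\sqrt N+\bar\delta)$.

**The linear terms of $\Psi$.** Put $F=\mathbf U\Lambda^{-1}$. Then
$$\frac1N\sum_iF^TP_i^\perp F=F^T(I-\mathbf U\mathbf U^T)F\preceq\mathbf U^T\mathbf U.$$
This matrix has norm at most 1 and trace at most $r$. By (4) and (1), $\mathbb E\|F^T\mathbf X\|_F^2\le Cr^2\varepsilon^2/n\le C\bar\delta^2$. Since $D_i=P_i^\perp D_i$, (3) gives
$$\|F^T\mathbf D\|^2\le C\bar\delta^2+\frac CN\sum_i\eta_i^2\|P_i^\perp F\|_F^2,$$
whose expectation is at most $C\bar\delta^2$. The linear terms therefore contribute at most $C\bar\delta/\sqrt\theta$ to $\mathbb E\|\Psi\|$.

**The quadratic term of $\Psi$.** For $\lambda\in[\theta,1]$ we have $1/\lambda\le1+(1-\lambda)/\theta$. Thus $\operatorname{tr}\Lambda^{-2}\le Nr+r/\theta$. Two applications of (4) give
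$$\mathbb E\|\Lambda^{-1}(\mathbf X^-)^T\mathbf X^+\Lambda^{-1}\|_F\le\frac{C\varepsilon^2\operatorname{tr}\Lambda^{-2}}{N\sqrt n}\le C\Big(\bar\delta+\frac{r\varepsilon^2}{\theta\sqrt{nN}}\Big).$$
By (5), replacing $\mathbf X^\pm$ with $\hat{\mathbf X}^\pm$ adds at most $C\chi/\theta$.

**The remainder $R$.** We have $R=\frac1N\sum_iR_i$, with $R_i=\Pi_i-(U_i+\hat X_i^+)(U_i+\hat X_i^-)^T$. Define
$$H_i=(X_i^-)^TX_i^+,\qquad \hat H_i=(\hat X_i^-)^T\hat X_i^+,\qquad R_i^0=-(U_i+X_i^+)H_i(U_i+X_i^-)^T.$$
By (4), $\mathbb E\|H_i\|_F^2\le Cr^2\varepsilon^4/n\le C\bar\delta^2$.

If both copies are good, then $\Pi_i=(U_i+\hat X_i^+)(I+\hat H_i)^{-1}(U_i+\hat X_i^-)^T$. In all cases $\|\Pi_i\|\le2$. Expanding the inverse gives
$$\|R_i-R_i^0\|\le C\big(\|\hat H_i-H_i\|+\|H_i\|^2+\|D_i^+\|^2+\|D_i^-\|^2+1_{\{\text{a copy is bad}\}}\big).$$
The expectation of the right side is at most $C\chi$.

By sign symmetry, $\mathbb ER_i^0=-\mathbb EX_i^+H_i(X_i^-)^T$. By orthogonal invariance, this is a multiple of $P_i^\perp$. Its trace is $-\mathbb E\operatorname{tr}H_i^2$, so its norm is at most $C\bar\delta^2$. The $R_i^0$ are independent, and $\mathbb E\|R_i^0\|_F^2\le Cr^2\varepsilon^4/n$. Hence
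$$\mathbb E\|R\|\le C\big(\chi+r\varepsilon^2/\sqrt{nN}\big).$$

Insert these estimates into (6) and use $\bar\delta^2/\theta\le\bar\delta/\sqrt\theta$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 6

For each entry $e$, let $p_e^\pm$ be the density of $\mathcal N(\pm\Delta_e/2,1)$. Put $q_e=\min(p_e^+,p_e^-)$, let $\bar q_e$ be its normalization, and set $\mathsf Q=\bigotimes_e\bar q_e$. We couple $\bigotimes_ep_e^+$ to $\mathsf Q$ with an $\alpha/2$-sparse difference. The same construction works for $\bigotimes_ep_e^-$, and gluing the two couplings proves the lemma.

**A greedy modification.** Write $p_e^+=(1+w_e)q_e$, where $1+w_e(x)=\max\{1,\exp(\Delta_ex)\}$. Generate a set $B$ of entries and a matrix $X$ with joint density
$$\prod_{e\in B}(w_eq_e)(x_e)\prod_{e\notin B}q_e(x_e).$$
Then $X\sim\bigotimes_ep_e^+$.

Give each line $a$, of length $|a|$, the capacity $k_a=\lceil\alpha|a|/4\rceil$. Visit $B$ in decreasing order of $w_e(X_e)$, breaking ties in a fixed order. Select an entry unless its row or column is already at capacity. Resample every selected entry from $\bar q_e$.

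Let $f$ be the density of the resulting matrix with respect to $\mathsf Q$. Sum over the selected set and the rejected set $J$, and integrate out the discarded values. The selected set and its discarded values carry exactly the weights of $(B,X_B)$. Therefore
$$f(y)=\mathbb E\sum_{J\subseteq B^c}1\{\text{the greedy rule on }(X_B,y_J)\text{ selects exactly }B\}\prod_{e\in J}w_e(y_e).\tag{7}$$

**The density is uniformly close to 1.** We have $(w_eq_e)(x)\le|\Delta_ex|\,p_e^+(x)$ and $(1+w_e(x))^{8/\alpha}\le\exp|x|$. Consequently $\int w_eq_e(1+w_e)^{8/\alpha}\le Cc\alpha$. For small $c$, every line $a$ satisfies
$$\sum_{K\subseteq a,\ |K|=k_a}\mathbb E\Big[1_{K\subseteq B}\prod_{e\in K}(1+w_e(X_e))^{8/\alpha}\Big]\le\binom{|a|}{k_a}(Cc\alpha)^{k_a}\le(n+d)^{-6}.\tag{8}$$
In particular, $\Pr(|B\cap a|\ge k_a)\le(n+d)^{-6}$. The term $J=\emptyset$ in (7) then gives $f(y)\ge1-(n+d)^{-5}$.

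Let $u_a$ be the $k_a$th largest weight in $B\cap a$, or zero if there are fewer than $k_a$ entries. Whenever the indicator in (7) is one, each $e\in J$ has $w_e(y_e)\le u_a$ for its row or its column $a$. The sum over $J$ is thus at most $\prod_a(1+u_a)^{|a|}$.

Since $2|a|/k_a\le8/\alpha$, (8) gives $\mathbb E(1+u_a)^{2|a|}\le1+(n+d)^{-6}$. The rows are independent, and so are the columns. Cauchy–Schwarz between the row product and the column product yields
$$f(y)\le\big(1+(n+d)^{-6}\big)^{(n+d)/2}\le1+(n+d)^{-5}.$$

**One more entry removes the error.** We have shown $|f-1|\le1/(2nd)$. Order the entries and write $f-1=\sum_ef_e$ as a sum of martingale differences under $\mathsf Q$. Then $|f_e|\le1/(nd)$, and
$$f\,\mathsf Q=\frac1{nd}\sum_e(1+nd\,f_e)\,\mathsf Q.$$
Each $(1+nd\,f_e)\mathsf Q$ is a probability measure with the same marginal as $\mathsf Q$ outside entry $e$. Resampling that entry from $\bar q_e$ turns it into $\mathsf Q$.

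In total, each line changes in at most $k_a+1\le\alpha|a|/2$ entries. ∎

The construction is measurable in $\Delta$, so it may be applied conditionally on a random shift.

### B.2 Hard Instances

Choose disjoint row blocks $I_1,\dots,I_4$ of size $k=\lfloor n/8\rfloor$, and disjoint column blocks $J_1,J_2$ of size $\lfloor d/4\rfloor$. Let $u_1,\dots,u_4$ and $w_1,w_2$ be their normalized indicators. Put $a(i)=3$ for odd $i$ and $a(i)=4$ for even $i$.

On these blocks we construct instances with one shared and one unique direction. All their leverage scores are at most $\nu/n$ and $\nu/d$, since $\nu\ge18$.

For larger ranks, add a known block on the remaining rows and columns, with all nonzero singular values equal to $s$. Build it from distinct discrete cosine vectors. Use $r_1-1$ shared directions, and let the $r_2-1$ unique directions alternate between two orthogonal subspaces. This block has leverage scores at most $4r/n$ and $4r/d$, and misalignment at least $1/3$. We omit it from now on.

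Let $V=[u_1,u_2]$, $W=[w_1,w_2]$, $e_\phi=(\cos\phi,\sin\phi)^T$, and $e'_\phi=(-\sin\phi,\cos\phi)^T$. Let $z_i$ have entries $\pm k^{-1/2}$ on $I_{a(i)}$ and zero elsewhere. With $\kappa=\sqrt{12\theta}$, define
$$\begin{aligned}L_i^\phi&=sVW^T+s\kappa z_i(We_\phi)^T\\&=s(Ve'_\phi)(We'_\phi)^T+s(Ve_\phi+\kappa z_i)(We_\phi)^T.\end{aligned}\tag{9}$$
The shared direction is $Ve'_\phi$, and both singular values lie in $[s,2s]$.

Consecutive unit unique directions have inner product $1/(1+\kappa^2)\le1-3\theta$. Their two projectors therefore have a sum of norm at most $2-3\theta$. There are at least $N/3$ disjoint consecutive pairs. Hence (9) is $\theta$-misaligned for every choice of signs.

The shared projectors at angles $0$ and $\phi\in[0,1]$ are at distance $\sin\phi$. Suppose priors at these two angles give data laws within total variation $1/2$. Then Le Cam's argument shows that the minimax risk is at least $c\phi$.

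It suffices to prove each term of each lower bound separately.

### B.3 The Term $\varepsilon/\sqrt N$

Take $L_i=su_\xi w_1^T+su_{a(i)}w_2^T$ and $S_i=0$, where
$$u_\xi=\sqrt{1-t^2}\,u_1+t\xi/\sqrt k,\qquad \xi\in\{\pm1\}^{I_2},\qquad t=c\min\{1,\varepsilon/\sqrt N\}.$$
Changing one sign gives Kullback–Leibler divergence $2Ns^2t^2/(k\sigma^2)\le1/2$. By Assouad's lemma, every estimator of a uniform $\xi$ gets at least a quarter of the signs wrong in expectation.

Apply this to the signs of $P_{\hat U}u_1$ on $I_2$. If a fraction $p$ of them is wrong, then $\|P_{\hat U}-P_{U_g}\|\ge t\sqrt{1-t^2}\sqrt p\ge tp/2$. Both risks are therefore at least $t/8$.

### B.4 The Remaining Terms of Theorem 1

**The floor.** Fix all signs in (9), and take $\phi=c\min\{1,\delta/\sqrt\theta\}$. Every entry of $L_i^\phi-L_i^0$ is at most $Cs\phi\sqrt{\theta/(nd)}\le Cc\alpha\sigma$ in magnitude.

Apply Lemma 6 independently in each source. It gives $\alpha$-sparse matrices $S_i$ with
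$$L_i^0+Z_i+S_i=L_i^\phi+\tilde Z_i.$$
Corrupted data at angle $0$ thus have exactly the law of uncorrupted data at angle $\phi$, for every $N$.

**The interaction.** Let the signs in (9) be independent and uniform. Put $b=\sqrt2s\kappa/(\sigma\sqrt k)$, so that $b^2\asymp\theta/\varepsilon^2$. If $b>1$, the interaction is at most a constant times the floor. Assume $b\le1$.

Split $Z_i=Z_i'+Z_i''$ into independent parts of variance $\sigma^2/2$. For $j\in I_{a(i)}$, consider row $j$ of $\sqrt2\sigma^{-1}(L_i^\phi+Z_i')W$. These $Nk$ vectors are independent, with law
$$p_\phi=\tfrac12\mathcal N(be_\phi,I_2)+\tfrac12\mathcal N(-be_\phi,I_2).$$
The remaining coordinates of the matrices $L_i^\phi+Z_i'$ are independent of these vectors, and their law does not depend on $\phi$.

Differentiating the density gives
$$\partial_\phi p_\phi+\operatorname{div}(p_\phi F_\phi)=0,\qquad F_\phi(x)=b\tanh(b\langle x,e_\phi\rangle)\,e'_\phi.$$
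The field $F_\phi$ is smooth, bounded, and Lipschitz. Its flow $x_0\mapsto x_\phi$ therefore transports $p_0$ to $p_\phi$. Since $\|F_\phi(x)\|\le\min\{b,b^2\|x\|\}$, for $\phi\le1$ we have
$$\|x_\phi-x_0\|\le b^2\phi(\|x_0\|+1).$$

Apply the flow to all $Nk$ vectors. This produces shifts $\Delta_i$ such that $(L_i^0+Z_i'+\Delta_i)_i$ has the law of $(L_i^\phi+Z_i')_i$. With probability at least $0.9$, all starting vectors have norm at most $C\sqrt\ell$. On that event, every entry of every $\Delta_i$ is at most $C\sigma b^2\phi\sqrt{\ell/d}$ in magnitude. Choose
$$\phi=c\min\Big\{1,\frac{\alpha\sqrt d}{b^2\sqrt\ell}\Big\}\asymp\min\Big\{1,\frac{\varepsilon\delta}{\theta\sqrt\ell}\Big\}.$$

Condition on the signs and on the $Z_i'$. On the event above, apply Lemma 6 independently in each source, so that $S_i=\Delta_i+\tilde Z_i''-Z_i''$ is $\alpha$-sparse. Off the event, set $S_i=0$ and $\tilde Z_i''=Z_i''$.

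Each of the families $(Z_i'')_i$ and $(\tilde Z_i'')_i$ has its prescribed Gaussian law conditionally. Each is therefore independent of the conditioning variables. Thus $(S_i)_i$ is an admissible family of adaptive outliers at angle $0$. With probability at least $0.9$, the corrupted data equal $(L_i^0+Z_i'+\Delta_i+\tilde Z_i'')_i$, which has the uncorrupted law at angle $\phi$. This completes the proof of Theorem 1. ∎

### B.5 The Remaining Terms of Theorem 2

**The outlier term.** Scale so that $\sigma=1$, and let $\varphi$ be the standard normal density. Fix a real, even Schwartz function $K$ whose Fourier transform equals 1 on $[-1,1]$. Put $K_\Gamma(x)=\Gamma K(\Gamma x)$, with $\Gamma=C\sqrt\ell$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives
$$\|\varphi-K_\Gamma*\varphi\|_1\le Ce^{-\Gamma^2/4}.$$

For a shift $t$, let $\lambda_+$ and $\lambda_-$ be the positive and negative parts of the signed measure with density $K_\Gamma(x-t)-K_\Gamma(x)$. They have the same mass $p\le C|t|\Gamma$. Writing $\mathsf D_t$ for a point mass at $t$, define
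$$\pi_0=\frac{\mathsf D_0+\lambda_+}{1+p},\qquad \pi_1=\frac{\mathsf D_t+\lambda_-}{1+p}.$$
Then
$$(\pi_1-\pi_0)*\varphi=\frac{(\mathsf D_t-\mathsf D_0)*(\varphi-K_\Gamma*\varphi)}{1+p},$$
which has $L^1$ norm at most $Ce^{-\Gamma^2/4}$.

Fix the signs in (9), and take $\phi=c\min\{1,\delta/\sqrt{\theta\ell}\}$. Treat the entries independently, with $t$ the corresponding entry of $L_i^\phi-L_i^0$. At angle $0$, draw the outlier from $\pi_0$. At angle $\phi$, draw it so that its sum with $t$ has law $\pi_1$. These priors are independent of the noise. The data laws differ in total variation by at most $CndNe^{-\Gamma^2/4}\le0.1$.

Each outlier is nonzero with probability at most $Cc\alpha$. Since $\alpha m\ge\ell$, some line exceeds its budget with probability at most $N(n+d)(Cc)^{\alpha m}\le0.1$. In that case set all outliers to zero. Both priors are now admissible, and the total variation is at most $0.3$.

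**The outlier-free term.** If $b>1$, then $\varepsilon\le C\sqrt\theta$. This term is then at most $C\delta/(\alpha\sqrt{nd}\sqrt\theta)$, which the outlier term dominates.

Suppose $b\le1$. Use random signs and no outliers, and reveal $L_i^\phi+Z_i'$. This can only help the estimator. The score of $p_\phi$ is
$$b\tanh(b\langle x,e_\phi\rangle)\langle x,e'_\phi\rangle,$$
so its Fisher information is at most $b^4(1+b^2)\le2b^4$. The total variation between angles $0$ and $\phi$ is therefore at most $\phi b^2\sqrt{Nk}$. Take $\phi=c\min\{1,\varepsilon^2/(\theta\sqrt{nN})\}$. This completes the proof of Theorem 2. ∎

### B.6 Proof of Proposition 3

Let $u$ and $u'$ be normalized indicators of subsets of $I_1$ and $I_2$, each of size $\lceil n/\nu\rceil$. Let $w$ be the normalized indicator of a subset of $J_1$ of size $\lceil d/\nu\rceil$. Both
$$suw^T+su_{a(i)}w_2^T\qquad\text{and}\qquad su'w^T+su_{a(i)}w_2^T$$
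are admissible signals.

Their shared parts are $2/\nu$-sparse, so fixed outliers can erase them. The observations then have the same law, while the shared projectors are at distance 1. ∎

## Appendix C. Auxiliary Lemmas

We use the following known facts.

**(F1) Schur test.** $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

**(F2) Schur products.** If the rows of $A$ and $B$ have norms at most $a$ and $b$, then $\|(AB^T)\circ H\|\le ab\|H\|$.

**(F3) Wedin (1972).** If $\sigma_r(X)>\sigma_{r+1}(Y)$, the leading $r$-dimensional left singular spaces of $X$ and $Y$ satisfy
$$\|\sin\Theta\|\le\frac{\|Y-X\|}{\sigma_r(X)-\sigma_{r+1}(Y)}.$$
The same holds for the right singular spaces.

**(F4) Cai and Zhang (2018, Theorem 3).** Let $L\in\mathbb R^{n\times d}$ have rank $r$, and let $Z$ be standard Gaussian. The leading left singular spaces of $L$ and $L+Z$ satisfy
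$$\mathbb E\|\sin\Theta\|^2\le\frac{Cn(\sigma_r^2(L)+d)}{\sigma_r^4(L)}.$$

**(F5) Random matrices** (Vershynin, 2018). An $n\times d$ matrix with independent centered entries of bounded sub-Gaussian norm has norm at most $C(\sqrt n+\sqrt d+u)$, except with probability $2e^{-u^2}$. A standard Gaussian $p\times r$ matrix has $\sigma_r\ge\sqrt p-\sqrt r-u$, except with probability $e^{-u^2/2}$.

**Lemma 10.** *If $\sigma_r(X)>0$ and $\sigma_r(X)\ge2\sigma_{r+1}(X)$, then $\|[Y]_r-[X]_r\|\le10\|Y-X\|$ for every $Y$.*

*Proof.* Put $a=\|Y-X\|$ and $b=\sigma_r(X)$. If $a\ge b/8$, then
$$\|[Y]_r-[X]_r\|\le\sigma_{r+1}(Y)+a+\sigma_{r+1}(X)\le2a+b\le10a.$$

Otherwise $\sigma_{r+1}(Y)\le5b/8$, and (F3) bounds both sines by $8a/(3b)$. Let $P,Q$ and $P',Q'$ be the column and row projectors of $[X]_r$ and $[Y]_r$. Put $X_\perp=X-[X]_r$ and $Y_\perp=Y-[Y]_r$. Then
$$Y_\perp-X_\perp=Y_\perp Q+(I-P')(Y-X)(I-Q)-P'X_\perp.$$
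The three terms have norms at most $5a/3$, $a$, and $4a/3$. Hence $\|[Y]_r-[X]_r\|\le5a$. ∎
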